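\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{The Price of an Unknown Fading Channel in Deterministic Packet Scheduling with Restarts}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study deterministic online scheduling of equal-length weighted packets with deadlines over a channel that can fade arbitrarily deeply. Transmissions may be aborted and restarted, and the transmitter sees the channel just far enough ahead to know when a packet started now would finish. We ask what ignorance of the later fade states costs, and whether knowing all packets in advance makes up for it. When neither the fade states nor the packets are known, the optimal competitive ratio for weighted throughput is exactly $\rho = 4.5464\ldots$, the solution of $1/\sqrt{\rho} + 1/\sqrt{\rho-1} = 1$. When the fade states are known, it is $4$, as on a constant channel. When only the packets are known, it lies between $4.0005$ and $4.373$. Thus knowing the channel is worth strictly more than knowing the traffic.
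\end{abstract}

\section{Introduction}

On a fading channel, a deadline does not tell a transmitter how long a packet can wait. A distant deadline may leave room for many transmissions, or a deep fade may make the present step the last chance to send the packet. In this paper, we determine how much weighted throughput this uncertainty costs.

Li and Zhang~\cite{LZ09} formulated the problem with restarts and a look-ahead of one transmission. They considered three variants, in which the algorithm is given nothing, the fade states, or the packets in advance. On a channel of known constant quality, the problem is that of scheduling equal-length jobs with restarts. There, Woeginger~\cite{W94} proved a deterministic lower bound of $4$. The upper bound went from $5$~\cite{KC04} to $4.56$~\cite{ZFC06} and $2+\sqrt5$~\cite{T11}, until Borodin, He and Mottu~\cite{BHM26} reached $4$. Randomization gives ratio $3$~\cite{FPZ12}. The algorithm of~\cite{BHM26} preempts only when a job reaches its latest starting time, and this is the moment that an unknown channel conceals.

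Concealed expiration times have been studied for jobs that take a single step, where preemption does not arise. Bienkowski et al.~\cite{BCD13} proved a lower bound of $1.63$ when only the order of the deadlines is known, whereas known deadlines allow the golden ratio~\cite{VCJS19}. These works do not determine the exact cost of the missing information. In the model of~\cite{LZ09}, we know of no earlier lower bound above $4$.

We prove the following bounds on the optimal deterministic competitive ratio in that model.
\begin{center}
\begin{tabular}{llll}
Known in advance & Lower bound & Upper bound & Theorems\\ \hline
nothing & $\rho = 4.5464\ldots$ & $\rho$ & \ref{thm:lower}, \ref{thm:upper}\\
fade states & $4$ & $4$ & \ref{thm:channel}\\
packets & $4.0005$ & $(3+\sqrt{33})/2 = 4.3722\ldots$ & \ref{thm:trafficup}, \ref{thm:trafficlow}
\end{tabular}
\end{center}
The first row is our main result. The second carries the results of~\cite{W94,BHM26} over to fading channels and serves as the benchmark. The third shows that the three variants have three different ratios.

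These bounds contradict the upper bounds $2.618$, $2$ and $1.832$ stated in~\cite{LZ09} for the three variants. The first two already conflict with~\cite{W94}, and Section~\ref{sec:neither} gives a four-packet counterexample to the first. We use the model of~\cite{LZ09} but none of its theorems.

\section{Model}

Time consists of steps $t = 0,1,2,\ldots$, and step $t$ lasts from time $t$ to time $t+1$. There are finitely many packets, each of length $1$. A packet $p$ has an integer release time $r_p$, an integer deadline $d_p$ and a weight $w_p>0$. In step $t$ the channel carries an amount $q_t \in [0,1]$ of data, called its \emph{fade state}. A transmission occupies consecutive steps, and each step serves at most one packet. A transmission started at time $t$ therefore finishes at
\[
f(t) = \min\{u>t : q_t + \cdots + q_{u-1} \ge 1\},
\]
where $\min\emptyset=\infty$. The function $f$ is nondecreasing. The \emph{weighted throughput} of a schedule is the total weight of the packets it delivers by their deadlines, each counted once.

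A packet $p$ is \emph{eligible} at time $t$ if $r_p \le t$ and $f(t) \le d_p$. It is \emph{pending} for an algorithm at time $t$ if it is eligible and the algorithm has not delivered it by time $t$. Only pending packets are worth starting. The running packet may cease to be eligible, in which case it can still be finished but cannot be restarted. Ties between weights are broken by a fixed order.

\begin{definition}
{\bf Preemption with restarts}~\cite{LZ09}. At the beginning of any step, an online algorithm may abort the running packet. All progress on that packet is lost.
\end{definition}

\section{Algorithms and Analysis}

All online algorithms below are deterministic. Unless stated otherwise, they learn of a packet, with its weight and deadline, at its release time. We compare them with an optimal offline schedule {\tt OPT}, which we may assume never aborts.

\begin{definition}
{\bf Competitive ratio.} An algorithm {\tt ON} is \emph{$R$-competitive} if there is a constant $\delta$ such that ${\tt OPT}(\mathcal I) \le R\cdot{\tt ON}(\mathcal I)+\delta$ on every instance $\mathcal I$. It is \emph{strictly} $R$-competitive if this holds with $\delta=0$.
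\end{definition}

Our upper bounds are strict. Our lower bounds allow any $\delta$, since in each construction ${\tt OPT}\ge1$ and all weights can be multiplied by an arbitrarily large constant.

Let $\rho$ be the unique solution of
\begin{equation}\label{eq:rho}
\frac1{\sqrt\rho}+\frac1{\sqrt{\rho-1}}=1,
\qquad\text{that is,}\qquad
\rho=\frac{3+2\sqrt2+\sqrt{5+4\sqrt2}}{2}=4.5464\ldots
\end{equation}

\subsection{A lower bound on the competitive ratio}

Li and Zhang assume that an algorithm knows, when it starts a packet, that the transmission can succeed. We make this precise as follows, and use it in every variant.

\begin{assumption}\label{ass}
At time $t$, the algorithm knows $q_u$ for all $u<f(t)$. In particular, it knows $f(t)$ and which packets are pending.
\end{assumption}

An adversary that respects this assumption can still choose the finishing times freely.

\begin{lemma}\label{lem:realize}
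Every integer sequence $0<f(0)<f(1)<\cdots$ is the finishing-time function of a channel in which $q_0,\ldots,q_{f(t)-1}$ depend only on $f(0),\ldots,f(t)$.
\end{lemma}

\begin{proof}
Put $q_u=1/f(0)$ for $u<f(0)$. For $t\ge1$ and $f(t-1)\le u<f(t)$, put $q_u=q_{t-1}/(f(t)-f(t-1))$. This is well defined because $t-1<f(t-1)$. All fade states lie in $(0,1]$, and by induction $q_t+\cdots+q_{f(t)-1}=1$ for every $t$.
\end{proof}

As in Woeginger's construction~\cite{W94}, our adversary offers heavier and heavier packets just before the algorithm finishes. The new element appears in every other round. If the algorithm keeps its packet, that packet stays eligible, so that {\tt OPT} can send it as well. If the algorithm aborts it, a fade destroys it.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass}, if neither the fade states nor the packets are known in advance, no deterministic algorithm has a competitive ratio below $\rho$.
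\end{theorem}

\begin{proof}
Fix an algorithm {\tt ON} and $R\in(4,\rho)$. We construct an instance with ${\tt OPT}\ge R\cdot{\tt ON}$. By~\eqref{eq:rho} we can choose $\gamma$ with
\[
1<\gamma<\frac1{\sqrt R}+\frac1{\sqrt{R-1}},
\]
and then an integer $m\ge2$ with $\gamma^m\ge25$.

The adversary chooses $f$ online, using Lemma~\ref{lem:realize}. It sets $f(0)=m$, and normally $f(t)=f(t-1)+m$. It may instead make a \emph{cut} at time $t$, by choosing $f(t)$ larger than $f(t-1)+m$ and larger than the deadlines of all packets released before $t$. Those packets are never eligible again. We always have $t<f(t-1)\le f(t)-m$ for $t\ge1$.

A packet released at time $t$ is called an \emph{offer}. {\tt ON} \emph{accepts} it by starting it at time $t$, and otherwise \emph{declines} it. There are two kinds of offers.
\begin{itemize}
\item A \emph{tight} offer has deadline $f(t)$. It is eligible only at time $t$.
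\item A \emph{loose} offer has deadline $g(g(g(t)))$, where $g(u)=f(t)+m(u-t)$. If no cut is made after $t$, it is still eligible at time $f(f(t))$.
\end{itemize}

The game passes through positions $(s_n,w_n,S_n)$, $n=0,1,\ldots$, with the following properties.
\begin{enumerate}
\item {\tt ON} has delivered nothing, and at time $s_n$ it accepts an offer $p_n$ of weight $w_n\le5S_n$. This offer is tight for even $n$ and loose for odd $n$.
\item No packet released before $s_n$ is eligible after $s_n$.
\item Some schedule of packets released before $s_n$ has value $S_n$ and ends by time $f(s_n-1)$.
\end{enumerate}
To begin, the adversary makes tight offers of weight $1$ at time $0$ and of weight $5$ at time $1$. If {\tt ON} declines the second, the game ends with ${\tt ON}\le1$ and ${\tt OPT}\ge5$. Otherwise we have the position $(s_0,w_0,S_0)=(1,5,1)$.

\emph{Round $n$.} Let $R_n=R$ for even $n$ and $R_n=R-1$ for odd $n$. Let $J\ge0$ be the least integer with $\gamma^JS_n\ge R_nw_n$. Since $R_nw_n\le25S_n$, we have $J\le m$. For $j=1,\ldots,J$, until {\tt ON} accepts, the adversary makes an offer of weight $(\gamma^j-1)S_n$ at time
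\[
t_j=f(s_n)-m+j-1 .
\]
Note that $s_n<f(s_n-1)\le t_j<f(s_n)$. The offers are loose for even $n$ and tight for odd $n$. The adversary cuts at time $t_j+1$ if a loose offer is declined or a tight offer is accepted. It makes no other cuts.

Suppose {\tt ON} accepts no offer of the round, which includes the case $J=0$. Then nothing more is released. A declined offer is never eligible again, so ${\tt ON}\le w_n$. The schedule of property~3, followed by offer $J$ if $J\ge1$, has value $\gamma^JS_n\ge R_nw_n$ and ends by time $f(f(s_n))$. If $n$ is odd, no cut was made after $s_n$, so we can append $p_n$ at that time. For both parities, ${\tt OPT}\ge Rw_n$, as required.

Suppose {\tt ON} accepts offer $j$. Put
\[
s_{n+1}=t_j,\qquad w_{n+1}=(\gamma^j-1)S_n,\qquad S_{n+1}=\gamma^{j-1}S_n .
\]
Property~1 holds because $t_j<f(s_n)$ and $\gamma<5$. Property~2 holds by the choice of cuts. For property~3, append offer $j-1$ to the old schedule if $j>1$, and keep the old schedule if $j=1$. Since $j-1<J$, we also have
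\begin{equation}\label{eq:rec}
S_{n+1}<R_nw_n,\qquad w_{n+1}=\gamma S_{n+1}-S_n .
\end{equation}

It remains to show that {\tt ON} cannot accept an offer in every round. Suppose it does, and let $\tau_n=S_{n+1}/S_n$. By~\eqref{eq:rec}, $\tau_n/R_n+1/\tau_{n-1}<\gamma$ for all $n\ge1$. Summing over $n=1,\ldots,2K+1$ and dropping two positive terms gives
\[
(2K+1)\gamma>\sum_{n=1}^{2K}\Big(\frac{\tau_n}{R_n}+\frac1{\tau_n}\Big)\ge\sum_{n=1}^{2K}\frac2{\sqrt{R_n}}
=2K\Big(\frac1{\sqrt R}+\frac1{\sqrt{R-1}}\Big).
\]
For large $K$ this contradicts the choice of $\gamma$.
\end{proof}

\subsection{Assume neither the channel nor the packets are known}\label{sec:neither}

The algorithm {\tt SEMI-GREEDY} of~\cite{LZ09} aborts when a packet at least $(1+\sqrt5)/2$ times as heavy is pending. Take $q_t=1/3$ for all $t$, and packets
\[
(r,d,w)=(0,3,1),\quad(1,4,1.6),\quad(2,10,1.7),\quad(4,7,2.7).
\]
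{\tt SEMI-GREEDY} delivers only the third. {\tt OPT} delivers the second, the fourth and then the third, so the ratio is $6/1.7>3.5$. Here {\tt OPT} profits both while the algorithm is transmitting and by sending the algorithm's packet later. We first set up an accounting of these two gains that serves all our upper bounds.

\begin{definition}
{\bf Runs.} An algorithm is \emph{eager} if it never idles while a packet is pending, starts only the heaviest pending packet, and aborts only to start another packet. A \emph{run} is the interval $[s,s')$ of one transmission attempt. It is \emph{completed} if $s'=f(s)$ and \emph{aborted} if $s'<f(s)$.
\end{definition}

For a run $[s,s')$, let $i$ be its packet and let $w=w_i$. Let $w'$ be the largest weight pending at time $s'$, or $0$ if nothing is pending. If $w'>0$, the next run starts at $s'$ with a packet of weight $w'$.

Suppose {\tt OPT} starts a packet $p$ at time $t$. If $p$ is pending for the algorithm at $t$, we make a \emph{direct charge} of $w_p$ to the run containing $t$. Otherwise the algorithm has delivered $p$, and we make a \emph{late charge} of $w_p$ to the run that delivered it. Let $z$ and $\ell$ be the total direct and late charges to a run.

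\begin{lemma}\label{lem:runs}
Every run of an eager algorithm has the following properties.
\begin{enumerate}
\item[(a)] At some step of the run, the heaviest pending packet has weight at least $z$.
\item[(b)] $\ell\in\{0,w\}$. If $\ell=w$, then the run is completed and $i$ is eligible at time $f(s)$. In that case $w_p\le w'$ for every packet $p\ne i$ that is undelivered at time $s$ and has $r_p\le f(s)$ and $d_p\ge d_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
A transmission started at $t\ge s$ ends at $f(t)\ge f(s)\ge s'$. So {\tt OPT} starts at most one packet during the run, which gives (a). A late charge means that the run delivers $i$ and that {\tt OPT} starts $i$ at some time $t\ge f(s)$. Then $f(f(s))\le f(t)\le d_i$. Hence $i$ is eligible at $f(s)$, and every packet $p$ as in (b) is pending at $f(s)$.
\end{proof}

Given a target ratio $R$, we keep a \emph{debt}, which is initially $0$. A run changes the debt from $D$ to
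\[
D'=\begin{cases}D+z&\text{if the run is aborted,}\\ D+z+\ell-Rw&\text{if the run is completed.}\end{cases}
\]
The final debt is ${\tt OPT}-R\cdot{\tt ON}$. In each proof we bound the debt at the start of a run by induction, and show that a completed run leaves a debt of at most a constant times $w'$. When $w'=0$ this gives $D'\le0$. That restarts the induction after an idle period, and after the last run it proves strict $R$-competitiveness. Passing an excess charge on to the next job is also used by Zhou and Li~\cite{ZL26} for jobs of equal slack.

Our algorithm is based on Lemma~\ref{lem:runs}(b). If a heavy packet with a deadline at least $d_i$ is waiting, then a late charge can occur only if the next run is valuable. We call the running packet \emph{covered} once such a packet has been identified, and \emph{exposed} otherwise. An exposed packet is aborted more readily. Let $\alpha=\sqrt{\rho-1}$ and $\beta=\sqrt\rho$. Since $1/\alpha+1/\beta=1$, we can define
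\[
a=\alpha^2-\alpha=\alpha^2/\beta\approx1.663,\qquad b=\beta^2-\beta=\beta^2/\alpha\approx2.414 .
\]

\begin{algorithm}[ht]
\caption{{\tt TWO-MODE}, executed at each step at which some packet is pending}
\begin{algorithmic}[1]
\STATE Let $h$ be the heaviest pending packet and $i$ the running packet, if any.
\IF{no packet is running}
\STATE Start $h$ as exposed.
\ELSE
\IF{$i$ is exposed, $w_h>a w_i$ and $d_h\ge d_i$}
\STATE Declare $i$ covered.
\ENDIF
\IF{$i$ is exposed and $w_h>a w_i$}
\STATE Abort $i$. Start $h$, as covered if $w_h\le\alpha w_i$ and as exposed otherwise.
\ELSIF{$i$ is covered and $w_h>b w_i$}
\STATE Abort $i$. Start $h$ as exposed.
\ENDIF
\ENDIF
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass}, {\tt TWO-MODE} is strictly $\rho$-competitive. Hence $\rho$ is the optimal deterministic ratio when neither the fade states nor the packets are known in advance.
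\end{theorem}

\begin{proof}
Whenever the running packet $i$ is covered, there is a released, undelivered packet $p\ne i$ with
\begin{equation}\label{eq:cover}
d_p\ge d_i\qquad\text{and}\qquad w_i\le\alpha w_p .
\end{equation}
If $i$ was declared covered during its run, take the packet $h$ that caused this. If $i$ was started as covered, take the packet that it preempted. That packet has a later deadline than $i$, since otherwise it would have been declared covered itself.

Take $R=\rho$. We prove that $D\le\alpha w$ for a run that starts exposed, and $D\le\beta w$ for a run that starts covered.

A run that ends exposed was exposed throughout, so $z\le aw$ by Lemma~\ref{lem:runs}(a). Likewise, every run has $z\le bw$. The induction hypothesis therefore gives
\[
D+z\le\alpha^2w\quad\text{if the run ends exposed,}\qquad D+z\le\beta^2w\quad\text{in all cases.}
\]
There are four ways for the run to end.
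\begin{enumerate}
\item \emph{It is aborted while exposed.} Then $D'\le\alpha^2w=\beta aw<\beta w'$. If the next run starts exposed, then $w'>\alpha w$, and so $D'<\alpha w'$.
\item \emph{It is aborted while covered.} Then $D'\le\beta^2w=\alpha bw<\alpha w'$.
\item \emph{It is completed while exposed.} Then $D'\le\alpha^2w+w-\rho w=0$.
\item \emph{It is completed while covered.} Then $D'\le\beta^2w+\ell-\rho w=\ell$. If $\ell>0$, then~\eqref{eq:cover} and Lemma~\ref{lem:runs}(b) give $\ell=w\le\alpha w_p\le\alpha w'$.
\end{enumerate}
This completes the induction. Optimality follows from Theorem~\ref{thm:lower}.
\end{proof}

{\tt TWO-MODE} uses only the weights, the order of the deadlines and the set of pending packets. So $\rho$ remains the optimal ratio if Assumption~\ref{ass} is weakened to tell the algorithm only which packets would finish in time if started now.

\subsection{Assume the channel is known and the packets are not}

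If the algorithm knows $f(t+1)$ at time $t$, it can recognize the last chance to start a packet. It can then use the rule of Borodin, He and Mottu~\cite{BHM26}. Their analysis is for a machine of constant speed, so we give a proof for fading channels.

\begin{algorithm}[ht]
\caption{{\tt LAST-CHANCE} (after~\cite{BHM26}), at a step $t$ with heaviest pending packet $h$}
\begin{algorithmic}[1]
\STATE If no packet is running, start $h$.
\STATE If $i$ is running, $w_h>2w_i$ and $h$ is not eligible at $t+1$, abort $i$ and start $h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:channel}
If $f(t+1)$ is also known at each time $t$, {\tt LAST-CHANCE} is strictly $4$-competitive. With unknown packets, no deterministic algorithm has a smaller ratio, even if all fade states are known.
\end{theorem}

\begin{proof}
Suppose that at some step of a run the heaviest pending packet weighs more than $2w$. It causes no abort, so it is still pending one step later. Repeating this until the run ends shows that its weight is at most $w'$. Thus $z\le\max\{2w,w'\}$.

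Take $R=4$. We prove that $D\le2w$ for a run started by an abort, and $D\le w$ for any other run. A run started by an abort has $\ell=0$ by Lemma~\ref{lem:runs}(b), since its packet is not eligible after $s$. So the hypothesis gives $D+\ell\le2w$ in both cases. If the run is aborted, then $w'>2w$ and $D'\le2w+w'<2w'$. If it is completed, then $D'\le2w+\max\{2w,w'\}-4w\le w'$.

For the lower bound, which is essentially that of~\cite{W94}, fix $R\in(1,4)$ and $1<\gamma<2/\sqrt R$. Play the game of Theorem~\ref{thm:lower} with only tight offers, no cuts, and $R_n=R$ for all $n$. The same proof applies, and the channel, given by $f(t)=m(t+1)$, is fixed in advance.
\end{proof}

\subsection{Assume the packets are known and the channel is not}

When the packets are known, a packet that has not yet arrived can serve as a cover. Of two heavy packets that arrive during one run, one therefore covers the other. We use this to get below $\rho$.

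Let $N=(1+\sqrt{33})/2\approx3.372$, so that $1+4/N=(N+1)/2$.

\begin{definition}
{\bf Rating.} Let $c_s(p)$ be the largest weight of a packet $p'\ne p$ that is undelivered at time $s$ and has $r_{p'}\le f(s)$ and $d_{p'}\ge d_p$. If there is none, let $c_s(p)=0$. The \emph{rating} of $p$ at time $s$ is
\[
V_s(p)=\max\big\{Nw_p/2,\ \min\{2w_p,\ Nc_s(p)\}\big\}.
\]
\end{definition}

Note that $Nw_p/2\le V_s(p)\le2w_p$.

\begin{algorithm}[ht]
\caption{{\tt RATING}, at a step with heaviest pending packet $h$}
\begin{algorithmic}[1]
\STATE If no packet is running, start $h$.
\STATE If $i$ has been running since time $s$ and $V_s(h)\ge2V_s(i)$, abort $i$ and start $h$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:trafficup}
Under Assumption~\ref{ass}, if the packets are known in advance, {\tt RATING} is strictly $\frac{3+\sqrt{33}}2$-competitive.
\end{theorem}

\begin{proof}
Take $R=N+1$. For a run $[s,s')$ put $P=V_s(i)$. We prove that $D\le P$. By Lemma~\ref{lem:runs}(a), $z\le w_g$ for a packet $g$ that is the heaviest pending packet at some step of the run. It caused no abort, so $V_s(g)<2P$. In particular, $w_g<4P/N$.

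\emph{Suppose the run is aborted in favor of $h$.} Then $V_s(h)\ge2P$, so $w_h\ge P$ and $h\ne g$. Nothing was delivered during the run, so $V_{s'}(h)\ge V_s(h)$. It suffices to show that $P+w_g\le V_s(h)$. This is clear if $w_g\le P$.

If $w_g>P$, then $V_s(g)<2P$ forces $c_s(g)<2P/N<w_h$. Since $r_h\le f(s)$, it follows that $d_h<d_g$. Then $g$ is pending at $s'$, so $w_h\ge w_g$. Also $c_s(h)\ge w_g$. Hence $V_s(h)\ge2w_g>P+w_g$.

\emph{Suppose the run is completed.} It suffices to show that $D'\le Nw'/2$. We have $w\ge P/2$ and $D+z\le(1+4/N)P=RP/2$. So $D'\le0$ if $\ell=0$. Now let $\ell=w$, so that $D'=D+z-Nw$. Lemma~\ref{lem:runs}(b) gives $c_s(i)\le w'$. If $Nc_s(i)\ge P$, then
\[
D'\le RP/2-NP/2=P/2\le Nw'/2 .
\]
If $Nc_s(i)<P$, then $P=Nw/2$, and we claim that $w_g\le P$.
\begin{enumerate}
\item If $g=i$, then $w_g=2P/N<P$.
\item If $g\ne i$ and $d_g\ge d_i$, then $w_g\le c_s(i)<P$.
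\item If $d_g<d_i$, then $Nc_s(g)\ge Nw=2P$, so $V_s(g)<2P$ forces $w_g<P$.
\end{enumerate}
Therefore $D'\le2P-Nw=0$.
\end{proof}

Finally, we show that complete knowledge of the packets does not bring the ratio down to $4$. A stream of packets whose weights grow by a factor $\lambda$ per transmission time penalizes any delivery by the ratio $\lambda^2/(\lambda-1)\ge4$. We let $\lambda$ drift slowly down to $1$, and add sparse long-lived packets to gain a little near $\lambda=2$. The constant is not optimized.

\begin{theorem}\label{thm:trafficlow}
Under Assumption~\ref{ass}, if the packets are known in advance but the fade states are not, no deterministic algorithm has a competitive ratio below $4.0005$.
\end{theorem}

\begin{proof}
Let $m$ be a large multiple of $3$. For $x\in[0,m]$ put
\[
H(x)=\exp(2x-x^2/m),\qquad\lambda(x)=\exp(2-2x/m)\in[1,e^2].
\]
The function $H$ is increasing, and
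\begin{equation}\label{eq:H}
H(x+y)=H(x)\,\lambda(x)^y\exp(-y^2/m).
\end{equation}
We use~\eqref{eq:H} only for $|y|\le40$, so all $o(1)$ terms below tend to $0$ uniformly as $m\to\infty$. The following packets are announced in advance.
\begin{itemize}
\item For $t=0,\ldots,m^2$, there is a \emph{short} packet with release time $t$, deadline $t+m$ and weight $H(t/m)$.
\item For each integer $k\ge0$ with $x_k:=8k/3\le m-1$, there is a \emph{long} packet $L_k$ with release time $mx_k$, deadline $m(x_k+4)$ and weight $\min\{1.33\,H(x_k),\,H(x_k+2/3)\}$.
\end{itemize}

The adversary reveals fade states equal to $1/m$ until {\tt ON} delivers a packet. If this never happens, we are done. Otherwise, let the first delivered packet have weight $w$, start at time $mx$ and finish at time $u=m(x+1)$. Before time $u$, {\tt ON} has seen $q_t$ only for $t\le u+m-2$. The adversary now chooses one of two endings, both of which keep $f(t)=t+m$ for $t<u$.
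\begin{itemize}
\item \emph{Stop.} Set $q_t=0$ for $t\ge u+m-1$. Then $f(t)=\infty$ for $t\ge u$, so ${\tt ON}=w$.
\item \emph{Slow.} Set $q_t=1/(m+1)$ for $u+m-1\le t\le u+2m-1$, and $q_t=0$ afterwards. Then $f(t)=t+m+1$ for $u\le t<u+m$, and $f(t)=\infty$ for $t\ge u+m$.
\end{itemize}
It chooses Stop except in case~1 below.

If $x>m-1$, then $w\le H(m)$, while the short packets released at times $m(m-j)$, $j=1,\ldots,5$, give ${\tt OPT}\ge(5-o(1))H(m)$. If $x\le m-1$, then $w\le1.33\,H(x)$. If moreover $x<40$, the short packet released at $u-1$ gives ${\tt OPT}\ge(e^2-o(1))H(x)>5w$. So we may assume $40\le x\le m-1$.

Put $\lambda=\lambda(x)$ and $y_j=x+1-1/m-j$ for $j=0,\ldots,30$. The short packets released at the times $my_j$ form a schedule $\Sigma$ that ends at time $u+m-1$. By~\eqref{eq:H}, its value is $(\sigma-o(1))H(x)$, where $\sigma=\sum_{j=0}^{30}\lambda^{1-j}$. For $\lambda\le3/2$, the inequality $\lambda+1+1/\lambda\ge3$ gives $\sigma\ge3+\sum_{j=2}^{29}(2/3)^j>4.3$. For $\lambda>3/2$,
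\[
\sigma=\frac{\lambda^2-\lambda^{-29}}{\lambda-1}\ge4+\frac{(\lambda-2)^2}{\lambda-1}-0.00002 .
\]
Thus $\sigma\ge3.99998$ always, and $\sigma\ge4.002$ if $|\lambda-2|\ge0.05$.

\begin{enumerate}
\item \emph{Assume $w>H(x)$.} Then the delivered packet is some $L_k$ with $x_k\le x<x_k+2/3$. The adversary chooses Slow, and no short packet is eligible from time $u$ on. The earlier long packets have deadlines at most $m(x_k+4/3)<u+m$. The later ones are released no sooner than $m(x_k+8/3)>u+m$. Hence ${\tt ON}=w$. We can append $L_k$ to $\Sigma$, finishing it at $u+2m=m(x+3)<m(x_k+4)$. The ratio is at least $1+\sigma/1.33-o(1)>4.007$.

\item \emph{Assume $w\le H(x)$ and $|\lambda-2|\ge0.05$.} The ratio is at least $4.002-o(1)$.

\item \emph{Assume $w\le H(x)$ and $|\lambda-2|<0.05$.} Then $x<0.7m$. Modulo $8$, the intervals $[x_k,x_k+\frac13)$ are
\[
[0,\tfrac13),\qquad[2+\tfrac23,\,3),\qquad[5+\tfrac13,\,5+\tfrac23),
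\]
and their fractional parts partition $[0,1)$. The numbers $y_0,\ldots,y_7$ have a common fractional part, and their integer parts cover all residues modulo $8$. So $x_k\le y_j<x_k+1/3$ for some $j\le7$ and some long packet $L_k$, which is eligible at time $my_j$.

Since $1.95^{2/3}>1.33$, the weight of $L_k$ is $1.33\,H(x_k)$ for large $m$. Since $2.05^{1/3}<1.271$, this is at least $1.046\,H(y_j)$. Since $2.05^6<75$, we have $H(y_j)\ge H(x)/75$. In $\Sigma$, replace the short packet at time $my_j$ by $L_k$. The ratio is then at least $3.99998+0.046/75-o(1)$.
\end{enumerate}
For large $m$, the ratio exceeds $4.0005$ in every case.
\end{proof}

Theorems~\ref{thm:trafficup} and~\ref{thm:trafficlow} place the optimal ratio for known packets strictly between the optimal ratios of the other two variants. We leave open its exact value in $[4.0005,\ 4.373]$.

\begin{thebibliography}{99}

\bibitem{BCD13} M.~Bienkowski, M.~Chrobak, C.~D\"urr, M.~Hurand, A.~Je\.z, {\L}.~Je\.z and G.~Stachowiak. Collecting weighted items from a dynamic queue. \emph{Algorithmica} 65, 2013. See also arXiv:0802.1685.

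\bibitem{BHM26} A.~Borodin, C.~He and N.~Mottu. Revisiting real-time interval and throughput maximization. arXiv:2607.16163, 2026.

\bibitem{FPZ12} S.~P.~Y. Fung, C.~K. Poon and F.~Zheng. Improved randomized online scheduling of intervals and jobs. arXiv:1204.2933, 2012.

\bibitem{KC04} J.-H. Kim and K.-Y. Chwa. Scheduling broadcasts with deadlines. \emph{Theoretical Computer Science} 325, 2004.

\bibitem{LZ09} F.~Li and Z.~Zhang. Online maximizing weighted throughput in a fading channel. arXiv:0904.4530, 2009.

\bibitem{T11} Nguyen Kim Thang. Improved online scheduling in maximizing throughput of equal length jobs. In \emph{Proc.\ CSR}, 2011.

\bibitem{VCJS19} P.~Vesel\'y, M.~Chrobak, {\L}.~Je\.z and J.~Sgall. A $\phi$-competitive algorithm for scheduling packets with deadlines. In \emph{Proc.\ SODA}, 2019. arXiv:1807.07177.

\bibitem{W94} G.~J. Woeginger. On-line scheduling of jobs with fixed start and end times. \emph{Theoretical Computer Science} 130, 1994.

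\bibitem{ZFC06} F.~Zheng, S.~P.~Y. Fung, W.-T. Chan, F.~Y.~L. Chin, C.~K. Poon and P.~W.~H. Wong. Improved on-line broadcast scheduling with deadlines. In \emph{Proc.\ COCOON}, 2006.

\bibitem{ZL26} Z.~Zhou and X.~Li. Online throughput with equal slack: processing times and weights. arXiv:2612.23689, 2026.

\end{thebibliography}

\end{document}
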